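# The Cost of Stable Task Assignments under Cost-Plus Payments in Mobile Crowdsensing

Claude

*Autonomous unpublished manuscript*

**Abstract**—The cost of stable task assignments is studied for a mobile crowdsensing system in which the platform pays each mobile unit (MU) its cost plus a fixed percentage. Under this rule, the MUs prefer expensive tasks while the platform prefers cheap MUs. For independent uniform costs, $N$ tasks, $K>N$ MUs and at most $q$ tasks per type, the joint law of all costs in the most expensive stable assignment is determined. It is produced by a two-urn sampler, up to a total variation error of $O(q\log N/\sqrt N)$. For statistically identical MUs, the cheapest stable assignment is determined as well. The two laws imply that one additional MU is worth as much as the right to choose: the most expensive stable assignment with $K+1$ MUs has asymptotically the same cost distribution as the cheapest one with $K$ MUs. In the homogeneous one-to-one system with $K=N$, stability is shown to permit every cost level, and asymptotically half of all MU–task pairs belong to some stable assignment.

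## I. Introduction

In mobile crowdsensing (MCS), a platform (MCSP) buys sensing work from privately owned mobile units (MUs). Both sides act in their own interest, so a task assignment is usually required to be stable. This means that no MU and task would both gain by being paired with each other instead.

Simon, Ortiz, Saad and Klein [1] model this setting as a matching game and propose a decentralized algorithm for learning a stable assignment. Their payments depend on the MU's effort. In their evaluation, an MU receives $1.1$ times its cost, and the learned assignments have nearly maximal social welfare. We ask what stability itself guarantees under such a *cost-plus* rule: how much does a stable assignment cost?

### A. Research Challenges

*1) Opposed preferences:* An MU that keeps a percentage of its cost earns most on the task that it performs least efficiently. The MCSP ranks the same numbers in the reverse order. The game is therefore defined by one matrix whose rows prefer large entries and whose columns prefer small entries. Results that assume independence between the two sides do not apply.

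*2) Identifying the extreme assignments:* The cheapest and the most expensive stable assignments are outcomes of long rejection chains, which make all their costs dependent. When $K-N$ is positive and bounded, their total costs even agree to first order. Comparing them requires more than a law of large numbers.

### B. Related Works

The closest works fall into three groups: i) learning of stable assignments, ii) random markets with independent sides, and iii) random markets with dependent sides.

The first group includes [1]–[3]. These works take stability as the target of learning and do not determine the distribution of the cost of that target.

In the second group, Wilson [4], Knuth [5] and Pittel [6] analyze uniformly random preferences. A balanced market of this kind has about $N\log N$ stable pairs [6]. Ashlagi, Kanoria and Leshno [7] show that one extra agent gives the short side a large advantage in every stable matching. They and Pittel [8] determine total ranks to first order. Ashlagi, Braverman and Zhao [9] obtain the empirical distribution of welfare for logit preferences. Mauras [10] expresses the probability that a matching is optimal by inclusion–exclusion over rotations. He deduces that, in certain models, the identity of the output matching has the same law whichever side proposes. Our identity concerns costs and compares markets of different sizes.

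In the third group, Ahlberg, Deijfen and Sfragara [11] study aligned preferences, where both sides prefer small entries. The stable matching is then unique and greedy, and its cost is $\log N$ plus an asymptotically Gumbel fluctuation. Boudreau and Knoblauch [12] study correlation between the sides by simulation. To our knowledge, the law of the costs has not been determined for opposed preferences.

Several of our tools are borrowed. The stability integrals follow Knuth [5]. Our optimality certificates rest on the rotations of Irving and Leather [13], and their Markov property is of the kind developed by Last and Molchanov [14]. Urns with row and column weights appear in the minimum-cost assignment problem [15]. The comparison between an extra competitor and bargaining power is due to Bulow and Klemperer [16] in the setting of auctions.

### C. Contributions

- We determine the law of the entire MU-optimal stable assignment in total variation. The result allows several tasks per type and heterogeneous MUs and types, and it is uniform in $K>N$.
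- For identical MUs, we determine the law of the MCSP-optimal stable assignment and obtain an asymptotic identity of Bulow–Klemperer type.
- For the balanced one-to-one system, we show that every cost level is stable and that $(1/2+o(1))N^2$ pairs are stable.

Section II presents the model and Section III the sampler. Section IV states the theorems, Section V evaluates their consequences, and Section VI concludes.

## II. System Model

There are $K$ MUs and $Z$ task types. Type $z$ has $q_z\ge1$ tasks. We write $N=\sum_zq_z$ and $q=\max_zq_z$, and assume $N\ge2$. Table I lists the main symbols.

**Table I: Notation**

| Symbol | Description |
|---|---|
| $c_{k,z}$ | Expected cost of MU $k$ for type $z$ |
| $a_k$, $b_z$ | Efficiency of MU $k$, ease of type $z$ |
| $x_k$ | Cost of the task assigned to MU $k$ |
| $y_z$ | Highest cost accepted for type $z$ |
| $M^{\max}$, $M^{\min}$ | Most expensive and cheapest stable assignments |

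### A. Mobile Units

The costs $c_{k,z}$ are independent, and $c_{k,z}$ is uniform on $(0,1/(a_kb_z))$. The weights satisfy $a_k,b_z\in[1/\kappa,1]$ for some $\kappa\geq1$. The system is *homogeneous* if all weights equal one, and *one-to-one* if $q=1$.

Each MU performs at most one task, and all deadlines are met. The payment is $(1+\theta)c_{k,z}$ with a fixed $\theta>0$, so the MU's utility is $\theta c_{k,z}$.

### B. Mobile Crowdsensing Platform

The MCSP earns $w_z$ for a task of type $z$, which gives it the utility $w_z-(1+\theta)c_{k,z}$. We assume that the earnings cover every possible payment. The social welfare is the total earning minus the total cost.

### C. Problem Formulation

For an assignment $M$, let $x_k(M)$ be the cost of MU $k$, with $x_k=0$ if $k$ is idle. Let $y_z(M)$ be the highest cost assigned to type $z$, with $y_z=\infty$ if a task of that type is vacant.

**Definition 1.** An assignment is *stable* if no pair $(k,z)$ satisfies $x_k<c_{k,z}<y_z$. A pair is *stable* if it belongs to some stable assignment.

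We use the following classical facts [17], [18]. Stable assignments exist, and they all fill the same number of tasks, even if some pairs are forbidden. The MU-optimal stable assignment $M^{\max}$ maximizes every $x_k$ among stable assignments, and the MCSP-optimal one $M^{\min}$ minimizes every $x_k$. The deferred acceptance benchmark of [1], in which the MUs propose, returns $M^{\max}$.

An assignment is *full* if no task is vacant. For $K\ge N$, every stable assignment is full. The *profile* of a full assignment is the list $(k_i,z_i,t_i)_{i=1}^N$ of its MUs, types and costs, ordered so that $t_1<\dots<t_N$. Our goal is to find the laws of the profiles of $M^{\max}$ and $M^{\min}$.

## III. Two-Urn Sampling of Stable Assignments

Algorithm 1 generates a profile without generating a cost matrix. One urn lists the MUs from the most expensive position downwards. A second, independent urn lists the types from the cheapest position upwards.

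> **Algorithm 1: Two-urn sampler**
>
> 1. For $i=N,\dots,1$, draw $k_i$ from the MUs not yet drawn, with probability proportional to $a_k$. Let $A_i$ be their total weight before this draw. Let $A_0$ be the weight left at the end.
> 2. For $i=1,\dots,N$, draw $z_i$ from the types drawn fewer than $q_z$ times, with probability proportional to $b_z$. Let $B_i$ be their total weight before this draw.
> 3. Draw independent exponential variables $E_1,\dots,E_N$ with mean one, and set $t_0=0$.
> 4. In the *upper version*, set $t_i=t_{i-1}+E_i/(A_{i-1}B_i)$.
> 5. In the *lower version*, set $t_i=t_{i-1}+E_i/(A_iB_i)$.

The first urn shows a side effect of cost-plus payments. Efficient MUs tend to be drawn early, so they tend to hold the most expensive positions.

## IV. Cost Analysis of the Stable Assignments

Throughout, $\varepsilon=C\kappa^2q\log N/\sqrt N$, where $C$ is a sufficiently large absolute constant.

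### A. The most expensive stable assignment

**Theorem 1.** *Let $K>N$. The profile of $M^{\max}$ is within total variation distance $\varepsilon$ of the output of the upper version of Algorithm 1.*

*Proof.* See Appendices A and B.

### B. The cheapest stable assignment and the value of one more MU

**Theorem 2.** *Let $K\ge N$, and let all MUs have $a_k=1$.*

*(i) The profile of $M^{\min}$ is within total variation distance $\varepsilon$ of the output of the lower version of Algorithm 1.*

*(ii) The list $(z_i,t_i)_{i=1}^N$ of $M^{\min}$ with $K$ MUs is within total variation distance $2\varepsilon$ of the corresponding list of $M^{\max}$ with $K+1$ MUs.*

*Proof.* See Appendix C.

Suppose the MCSP may either select its favorite stable assignment, or recruit one more MU and let the MUs select theirs. When $\varepsilon\to0$, no statistic of its $N$ payments can asymptotically distinguish the two options.

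### C. The balanced system

**Theorem 3.** *Consider the homogeneous one-to-one system with $K=N\to\infty$, and let $\eta=12\log N/N$.*

*(i) With probability $1-O(1/N)$, in every stable assignment all costs are within $\eta$ of each other.*

*(ii) With probability $1-O(1/N)$, every subinterval of $[0,1]$ of length $2\eta$ contains all the costs of some stable assignment.*

*(iii) The number of stable pairs, divided by $N^2$, converges to $1/2$ in probability.*

*Proof.* See Appendix D.

Stability depends only on the order of the costs. Theorems 2(ii) and 3(iii) therefore also hold for i.i.d. positive costs with any bounded continuous distribution.

## V. Evaluation and Discussion

In this section the system is homogeneous and one-to-one.

### A. Total cost

Let $C^{\min}$ and $C^{\max}$ be the total costs of $M^{\min}$ and $M^{\max}$. Let $G_r=-\log\Gamma_r$, where $\Gamma_r$ is a gamma variable with shape $r$ and scale one.

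**Corollary 1.** *Fix $d\ge1$. As $N\to\infty$, the total costs are as listed in Table II. In each entry, the total cost minus the deterministic terms converges in distribution to the random term.*

**Table II: Extreme total costs of stable assignments**

| Number of MUs | $C^{\min}$ | $C^{\max}$ |
|---|---|---|
| $K=N+d$ | $\log N+G_{d+1}$ | $\log N+G_d$ |
| $K=N$ | $\log N+G_1$ | $K-\log N-G_1$ |
| $K=N-d$ | $K-\log N-G_d$ | $K-\log N-G_{d+1}$ |

*Proof.* Here $B_i=N-i+1$. Hence $\sum_it_i$ equals $\sum_iE_i/(K-N+i-1)$ in the upper version and $\sum_iE_i/(K-N+i)$ in the lower version. A sum $\sum_{l=r}^mE_l/l$ has the law of the $r$-th largest of $m$ independent exponential variables. After subtracting $\log m$, it converges to $G_r$. This gives three entries. For the other three, exchange the roles of MUs and tasks and replace every cost $c$ by $1-c$, which preserves stability. ∎

### B. Social welfare

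For $K\ge N$, the minimum total cost over all full assignments has bounded expectation [19]. Take $w_z=1+\theta$, the smallest earning that covers every payment. For $K=N$, deferred acceptance with proposing MUs then achieves a fraction $\theta/(1+\theta)+o(1)$ of the optimal welfare. With the markup used in [1], this fraction tends to $1/11$. With one more MU, every stable assignment achieves a fraction $1-o(1)$.

Thus the near-optimal welfare reported in [1] does not follow from stability alone. Our results do not contradict those simulations, which use a different cost model.

### C. A single price cap

Let $K=N$, and suppose the MCSP refuses costs above $t\in[2\eta,1]$ for just one task. With high probability, Theorem 3(ii) supplies a full stable assignment that respects this cap. All stable assignments of the capped system are then full, and hence stable in the original system. By Theorem 3(i), *every* task is served at a cost of at most $t+\eta$. This parallels the influence of one truncating agent under independent preferences [20].

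## VI. Conclusion

We have determined the laws of the extreme stable assignments under cost-plus payments and shown that one additional MU replaces the right to choose among stable assignments. In a balanced one-to-one system, stability equalizes the costs but leaves their common level free.

The error bound is asymptotic and requires $\kappa^2q=o(\sqrt N/\log N)$. A fixed number of types with growing capacities is not covered, and neither are binding deadlines.

## Appendix A: Certificates and Poisson Comparison

The proofs solve an auxiliary Poisson market exactly and then transfer the solution. The transfer works because optimality has a certificate that inspects only a short range of costs for each pair.

An *offer* is a triple $(k,z,t)$ of an MU, a type and a cost. A *market* is a locally finite set of offers with distinct costs. The *matrix market* consists of the offers $(k,z,c_{k,z})$. In the *Poisson market*, the costs offered by each pair form an independent Poisson process of rate $a_kb_z$ on $(0,\infty)$. In Appendix D we use the whole real line instead, with $x_k=-\infty$ for idle MUs.

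An assignment consists of at most one offer per MU and at most $q_z$ offers per type. It is stable if no offer $(k,z,t)$ has $x_k<t<y_z$. Since costs are distinct, every stable $M$ satisfies

$$t\le y_z(M)\ \Longrightarrow\ x_k(M)\ge t\qquad\text{for each offer }(k,z,t).\tag{1}$$

A *certificate* consists of a full assignment $M$ and some extra offers. The extra offers define arrows between types, and these arrows must contain no cycle or loop. There are three kinds.

- **Upper.** Each type $z$ has an extra offer $(\pi_z,z,s_z)$ with $s_z>\max(y_z,x_{\pi_z})$. Its arrow points to the type of $\pi_z$ in $M$, or to a root if $\pi_z$ is idle. Set $R_{k,z}=(x_k,s_z)$.
- **Pinned at $(j,t)$**, for $K=N=Z$. This is defined like an upper certificate, except that type $j$ has no extra offer and no arrow, and $s_j=t>y_j$.
- **Lower.** Let $\ell_z$ be the MU with cost $y_z$ in $M$. Type $z$ either has an extra offer $(\ell_z,z',u_z)$ with $u_z<\min(y_z,y_{z'})$ and an arrow to $z'$, or it has $u_z=0$ and an arrow to the root. Set $R_{k,z}=(x'_k,y_z)$, where $x'_{\ell_z}=u_z$ for every $z$, and $x'_k=x_k$ for all other MUs.

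An interval $(\alpha,\beta)$ is empty if $\alpha\ge\beta$. A certificate *occurs* if its offers belong to the market and no pair $(k,z)$ has an offer with cost in $R_{k,z}$. Every certificate has at most $2N$ offers. It has at most one offer per pair, because loops are excluded, and none of its offers lies in the corresponding interval $R_{k,z}$.

**Lemma 1.** *If a certificate occurs, then $M$ is stable. Moreover, for every stable $M'$ and every $k$:*

- *$x_k(M')\le x_k(M)$ in the upper case, and in the pinned case if $y_j(M')<t$;*
- *$x_k(M')\ge x_k(M)$ in the lower case.*

*In particular, at most one certificate of each kind occurs.*

*Proof.* Stability holds because $R_{k,z}\supseteq(x_k,y_z)$. For a set $D$ of types, let $M(D)$ be the set of MUs that $M$ assigns to $D$.

*Upper and pinned cases.* Let $D=\{z:y_z(M')\ge s_z\}$ and $I=\{k:x_k(M')>x_k(M)\}$. In the pinned case, $j\notin D$.

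If $k\in I$ has the offer $(k,z,t')$ in $M'$, then $t'\notin R_{k,z}$ forces $t'\ge s_z$, so $z\in D$. By (1), each MU in $M(D)$ either keeps its offer in $M'$ or belongs to $I$. Hence $I\cup M(D)\subseteq M'(D)$. Since $M$ fills $D$, we get $I\subseteq M(D)$.

For $z\in D$, (1) gives $\pi_z\in I$. Every arrow from $D$ therefore ends in $D$. There is no cycle, so $D$ is empty, and so is $I$.

*Lower case.* Let $D=\{z:y_z(M')<y_z(M)\}$. If $k\in M'(D)$, then $x_k(M)\ge x_k(M')$ by (1). Either $k$ has the same offer in both assignments, or (1) applied to $M'$ shows that its type in $M$ lies in $D$. Thus $M'(D)\subseteq M(D)$, with equality because $M'$ fills $D$.

For $z\in D$, it follows that $\ell_z$ has an offer $(\ell_z,z'',t')$ in $M'$ with $z''\in D$. As $t'<y_{z''}(M)$ and $t'\notin R_{\ell_z,z''}$, we have $t'\le u_z$. So the arrow of $z$ points to a type $z'$. If $t'=u_z$, then $z'=z''\in D$. Otherwise (1) gives $y_{z'}(M')<u_z<y_{z'}(M)$, and again $z'\in D$. Hence $D$ is empty, and (1) yields the claim.

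*Uniqueness.* The inequalities determine $M$. The extra offer of $z$ in an upper or pinned certificate is the cheapest offer $(k,z,s)$ with $s>\max(y_z,x_k)$. In a lower certificate, it is the most expensive offer $(\ell_z,z',u)$ with $u<\min(y_z,y_{z'})$, if one exists. ∎

**Lemma 2.** *Fix a kind of certificate, and suppose that one occurs almost surely in the Poisson market. Let $J\subseteq(0,1)$ be an interval of length $\eta\le1/2$. Suppose that, with probability $1-\delta$, all its costs and intervals lie in $J$. Then the total variation distance between the certificates of the Poisson and matrix markets is at most*

$$\delta+2\sqrt{4N\eta^2+9N\sqrt\delta}.\tag{2}$$

*The matrix certificate takes a dummy value if none occurs.*

*Proof.* For each pair, let $n\in\{0,1\}$ count its offers in the certificate, and let $h=a_kb_z|R_{k,z}|$. Sums and products run over pairs, and expectations refer to the Poisson market.

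We use the multivariate Mecke formula [21]. It computes an expected sum over distinct Poisson points by integrating against their intensities, with those points added to the process. Together with uniqueness, it shows that the certificate has density $\prod(a_kb_z)^ne^{-h}$. It also shows that, given the certificate, the remaining offers form Poisson processes outside the intervals $R_{k,z}$.

Let $G$ be the event that the certificate lies in $J$. On $G$, the density in the matrix market is $\prod_{n=1}a_kb_z\prod_{n=0}(1-h)$, and $h\le\eta$. Let $r$ be the ratio of the matrix density to the Poisson density. Then $\mathbb E[r\mathbf 1_G]\le1$. Since $\log(1-h)+h\ge-h^2/2-h^3$ for $h\le1/2$,

$$\log r\ge L-\eta\sum h^2\quad\text{on }G,\qquad L=\sum\Big(nh-\frac{h^2}2\Big).\tag{3}$$

We claim that $\mathbb EL=0$. Fix a pair and a bounded interval $T$. Let $X$ count the pair's offers in $T$, and let $\mu=\mathbb EX$. Let $n_T$ and $h_T$ be the parts of $n$ and $h$ that lie in $T$. Given the certificate, $X-n_T$ is Poisson with mean $\mu-h_T$. Therefore

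$$0=\mathbb E[(X-\mu)^2-X]=\mathbb E[(n_T-h_T)^2-n_T]=\mathbb E[h_T^2-2n_Th_T].$$

This implies $\mathbb Eh_T^2\le4$. Monotone convergence gives $\mathbb Eh^2=2\mathbb E[nh]<\infty$, which proves the claim.

Let $V=\mathbb E\sum h^2=2\mathbb E\sum nh$. Since $\sum n\le2N$, the Cauchy–Schwarz inequality gives $V\le8N$, and then

$$\mathbb E\Big[\mathbf 1_{G^c}\sum nh\Big]\le\sqrt{2N\delta V}\le4N\sqrt\delta.$$

Consequently $V\le4N\eta+8N\sqrt\delta$, and $\mathbb E[\mathbf 1_GL]=-\mathbb E[\mathbf 1_{G^c}L]\ge-4N\sqrt\delta$. Using (3) and $(\sqrt r-1)^2\le r-1-\log r$, we obtain

$$\mathbb E[\mathbf 1_G(\sqrt r-1)^2]\le\delta+4N\sqrt\delta+\eta V\le4N\eta^2+9N\sqrt\delta.$$

The total variation distance is at most $\delta+\mathbb E[\mathbf 1_G(1-r)^+]$. Since $(1-r)^+\le2|1-\sqrt r|$, (2) follows. ∎

We also need two elementary facts. First, suppose that each vertex $z$ independently draws an arrow, to $z'$ with probability $Q_{z,z'}$ and to the root otherwise. Then

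$$\mathbb P(\text{no cycle})=\det(I-Q).\tag{4}$$

Indeed, both sides are affine in each row of $Q$, and they agree for deterministic arrows.

Second, let $X_m=\sum_{i=1}^mE_i/(i(m+1-i))$. Then $(m+1)X_m=\sum_iE_i/i+\sum_iE_i/(m+1-i)$. Each of these sums has the law of the maximum of $m$ independent exponential variables. Hence

$$\mathbb P\big(X_m>2u/(m+1)\big)\le2me^{-u}.\tag{5}$$

## Appendix B: Proof of Theorem 1

We first show that the upper version of Algorithm 1 is exact in the Poisson market.

**Stability.** Fix a profile, define $A_i$ and $B_i$ from it as in Algorithm 1, and put $g_i=t_i-t_{i-1}$. For $t\in(t_{i-1},t_i)$, the MUs with $x_k<t$ have total weight $A_{i-1}$, and the types with $y_z>t$ have total weight $B_i$. By the Mecke formula, stable assignments with this profile have intensity

$$\prod_{i=1}^Na_{k_i}b_{z_i}\,e^{-A_{i-1}B_ig_i}.\tag{6}$$

Given such an assignment, the other offers are Poisson outside the intervals $(x_k,y_z)$.

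**Optimality.** For each $z$, let $(\pi_z,z,s_z)$ be the cheapest offer $(k,z,s)$ with $s>\max(y_z,x_k)$. These offers are independent across types. Condition on all $s_z$. Then $\pi_z$ is drawn proportionally to $a_k$ from the MUs with $x_k<s_z$.

Write $Q=UW$, where $U_{z,i}=\mathbb P(\pi_z=k_i)$ and $W_{i,z}=\mathbf 1\{z_i=z\}$. By (4), the probability of no cycle is $\det(I-UW)=\det(I-P)$, where $P=WU$. Explicitly,

$$P_{i,l}=\frac{a_{k_l}\mathbf 1\{l\le m_i\}}{A_{m_i}},\qquad m_i=\#\{l:t_l<s_{z_i}\}\ge i.$$

Let $\Delta_l$ be the principal minor of $I-P$ on $\{l+1,\dots,N\}$, with $\Delta_N=1$. Consider the submatrix on $\{l,\dots,N\}$, and let $v=(1/A_{m_i})_{i\ge l}$. Its first column is $e_1-a_{k_l}v$, and the sum of its columns is $A_{l-1}v$.

Let $D_l$ be the determinant of this submatrix after its first column is replaced by $v$. The two observations give $\Delta_{l-1}=\Delta_l-a_{k_l}D_l$ and $\Delta_{l-1}=A_{l-1}D_l$. Therefore

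$$\Delta_{l-1}=\frac{A_{l-1}}{A_l}\Delta_l,\qquad\text{and hence}\qquad\Delta_l=\frac{A_l}{A_N}.\tag{7}$$

This does not depend on the values $s_z$. Multiplying (6) by $\Delta_0=\prod_iA_{i-1}/A_i$, we find that profiles with an upper certificate have intensity

$$\prod_{i=1}^N\frac{a_{k_i}}{A_i}\cdot\frac{b_{z_i}}{B_i}\cdot A_{i-1}B_i\,e^{-A_{i-1}B_ig_i}.$$

This is the probability density of the upper version of Algorithm 1. Its total mass is one and at most one certificate occurs, so exactly one occurs almost surely.

**Transfer.** Let $\eta=15\kappa^2q\log N/N$. If $\eta>1/2$, the theorem is trivial for $C\ge30$. Otherwise, note that $A_{i-1}\ge i/\kappa$ and $B_i\ge(N+1-i)/(\kappa q)$. Thus $t_N\le\kappa^2qX_N$, and (5) gives $t_N\le2\eta/3$ except with probability $2N^{-4}$.

Every type has an offer in $(2\eta/3,\eta)$, except with total probability at most $N^{-4}$. When both events hold, the certificate lies in $(0,\eta)$. Lemma 2 with $\delta\le3N^{-4}$ bounds the distance between the two certificates by $\varepsilon$. By Lemma 1, the assignment in the matrix certificate is $M^{\max}$. ∎

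## Appendix C: Proof of Theorem 2

Let all $a_k=1$, and condition on a stable full assignment in the Poisson market as in (6). Number the types so that $y_1<\dots<y_Z$. Define

$$B(t)=\sum_{z:\,y_z>t}b_z,\qquad\Phi(t)=\exp\int_0^tB(s)\,ds.$$

The arrow of $z$ is determined by the most expensive offer $(\ell_z,z',u)$ with $u<\min(y_z,y_{z'})$. The MUs $\ell_z$ are distinct, so the arrows are independent, with

$$Q_{z,z'}=\frac{b_{z'}}{\Phi(y_z)}\int_0^{\min(y_z,y_{z'})}\Phi(t)\,dt.$$

Let $H=\operatorname{diag}(\Phi(y_z))(I-Q)$. Row $z$ of $H$ sums to $\Phi(y_z)-\int_0^{y_z}B\Phi=1$. For $z=Z,\dots,2$, subtract row $z-1$ from row $z$. The new row $z$ sums to zero, vanishes in the columns before $z-1$, and equals $-\Phi(y_{z-1})$ in column $z-1$.

Now replace the last column by the sum of all columns, which is $e_1$. Expanding along it leaves a triangular matrix and gives $\det H=\prod_{z<Z}\Phi(y_z)$. Hence

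$$\det(I-Q)=\frac1{\Phi(y_Z)}=\exp\Big(-\sum_iB_ig_i\Big).\tag{8}$$

Multiply (6) by (8) and use $A_{i-1}+1=A_i$. Profiles with a lower certificate have intensity

$$\prod_{i=1}^N\frac1{A_i}\cdot\frac{b_{z_i}}{B_i}\cdot A_iB_i\,e^{-A_iB_ig_i}.$$

This is the density of the lower version of Algorithm 1, so exactly one lower certificate occurs almost surely. It lies in $(0,t_N]$, and $A_i\ge i$. The transfer step of Appendix B therefore applies and proves (i).

For (ii), the lower version with $K$ MUs and the upper version with $K+1$ MUs use the same urn of types. In both, $g_i$ has rate $(K-N+i)B_i$. Their lists $(z_i,t_i)$ thus have the same law, and (ii) follows from (i) and Theorem 1. ∎

## Appendix D: Proof of Theorem 3

Throughout, $N$ is sufficiently large.

**Parts (i) and (ii).** For $0\le d\le N$, put $\lambda_i=(d+i)(N-i)$. For $1\le i\le N-\max(d,1)$, we have $N/(2\lambda_i)\le3/4$ and $N/\lambda_i\le1/(d+i)+1/(N-i)$. Since $(1-s)^{-1}\le e^{2s}$ on $[0,3/4]$, products over this range of $i$ satisfy

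$$\prod_i(\lambda_i-N/2)^{-1}\le e^2N^2\prod_i\lambda_i^{-1}.\tag{9}$$

For (i), take $d=0$. Given its profile, a full assignment is stable with probability

$$\prod_{i<l}\big(1-(t_l-t_i)\big)\le\exp\Big(-\sum_{i=1}^{N-1}\lambda_i(t_{i+1}-t_i)\Big).$$

There are $(N!)^2$ choices of labels. On $\{t_N-t_1>\eta\}$, extract the factor $e^{-N\eta/2}=N^{-6}$ and integrate over $t_1$ and the gaps. By (9), the expected number of stable assignments violating (i) is at most $(N!)^2N^{-6}e^2N^2/((N-1)!)^2=e^2N^{-2}$.

For (ii), keep only the offers in a fixed interval $J\subseteq(0,1)$ of length $\eta$. Consider an assignment of this restricted market with $d\ge1$ idle MUs. Its $N-d$ costs divide $J$ into gaps $g_0,\dots,g_{N-d}$. In gap $i$, exactly $\lambda_i$ pairs could block. The assignment is therefore stable with probability at most $\exp(-\sum_i\lambda_ig_i)$.

There are $(N!/d!)^2$ choices of labels, and $\prod_{i=1}^{N-d}\lambda_i=(N!/d!)^2d/N$. Extract $N^{-6}$ as before, discard the remaining factor for $g_0$, and apply (9). The expected number of such stable assignments is at most $e^2N^{-3}/d$.

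Sum this bound over $d$ and over the at most $N$ intervals $(l\eta,(l+1)\eta)\subseteq(0,1)$. With probability $1-O(1/N)$, each of these restricted markets has a full stable assignment. Offers outside its interval cannot block it. Every subinterval of $[0,1]$ of length $2\eta$ contains one of these intervals, which proves (ii).

**Part (iii), Step 1: the pinned certificate.** Fix $(j,t)$ and consider the Poisson market on $\mathbb R$. Condition on a stable full assignment with costs $t_1<\dots<t_N$, and index the types by rank. Put $\Psi(s)=\exp(-\sum_i(s-t_i)^+)$. For the offers defined in Appendix B,

$$\mathbb P(s_i>s)=\frac{\Psi(s)}{\Psi(t_i)}\quad(s\ge t_i),\qquad Q_{i,l}=\frac1{\Psi(t_i)}\int_{\max(t_i,t_l)}^\infty\Psi(s)\,ds.$$

The matrix $\operatorname{diag}(\Psi(t_i))(I-Q)$ is symmetric with zero row sums, so its principal cofactors are all equal. The principal cofactor of $I-Q$ at $i$ is therefore proportional to $\Psi(t_i)$. At $i=1$ it equals $1/N$, by (7) averaged over the values $s_z$. Since $\Psi(t_1)=1$, the cofactor at $i$ is $\Psi(t_i)/N$.

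Suppose that $j$ has rank $i$ and $t_i<t$. By (4), the assignment extends to a pinned certificate with probability

$$\frac{\Psi(t)}{\Psi(t_i)}\cdot\frac{\Psi(t_i)}N=\frac{\Psi(t)}N.$$

The resulting intensity of the profile is $N^{-1}\Psi(t)\exp(-\sum_{i<l}(t_l-t_i))$.

Let $\nu$ be the number of assigned costs below $t$. For $\nu=m$, there are $N!\,m\,(N-1)!$ admissible choices of labels. Consider the gaps between the $N+1$ points $t,t_1,\dots,t_N$. In the exponent, the gaps below $t$ have coefficients $i(N+1-i)$ for $1\le i\le m$. The gaps above $t$ have coefficients $i(N-i)$ for $m\le i<N$. The product of all these coefficients is also $N!\,m\,(N-1)!$. Integration gives

$$\mathbb P(\text{a pinned certificate occurs with }\nu=m)=\frac1N,\qquad1\le m\le N.\tag{10}$$

Thus a pinned certificate occurs almost surely, and $\nu$ is exactly uniform.

Let $v=15\log N/N$ and $J_t=(t-v,t+v)$. Given $\nu$, the sums of the gaps below and above $t$ are stochastically dominated by $X_N$ and $X_{N-1}$. Apply (5), and require an offer for every type in $(t+2v/3,t+v)$. The certificate then lies in $J_t$ except with probability $5N^{-4}$.

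By Lemma 2, the matrix market also has a pinned certificate lying in $J_t$ with probability $1-o(1)$, uniformly for $t\in(v,1-v)$. Define $\nu_{j,t}$ from this certificate, and set $\nu_{j,t}=0$ if there is none. Then

$$\mathbb E\,\nu_{j,t}=N/2+o(N).\tag{11}$$

The variable $\nu_{j,t}$ depends only on the offers in $J_t$, and it is invariant under relabeling the MUs.

**Step 2: a criterion for stable pairs.** Suppose that $c_{k,j}=t$ and that, after deleting this offer, a certificate pinned at $(j,t)$ occurs with assignment $M$. We claim that

$$(k,j)\text{ is a stable pair}\iff x_k(M)<t.\tag{12}$$

If $x_k(M)<t$, use $(k,j,t)$ as the extra offer of $j$. All other arrows lead eventually to $j$, so its arrow closes a cycle through $j$. Give every type on this cycle its extra offer. The resulting full assignment $M'$ satisfies $x_l(M')\ge x_l(M)$ for every MU $l$ and $y_z(M')\le s_z$ for every type $z$. It is therefore stable, and it contains $(k,j)$.

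If $x_k(M)>t$, the certificate also occurs in the undeleted market when pinned slightly above $t$. Suppose a stable $M'$ contains $(k,j)$. Let $l$ be the MU that $M$ assigns to $j$, so that $l\ne k$. Lemma 1 gives $x_l(M')\le x_l(M)$, and (1) gives the reverse inequality. Hence $l$ also holds task $j$ in $M'$, a contradiction.

**Step 3: decoupling of distant levels.** Let $J_t$ and $J_{t'}$ be disjoint subintervals of $(0,1)$, and let $p=2v$. Condition on the offers in $J_t$, and let $F$ be the set of their pairs. By a Chernoff bound, with probability $1-o(1)$ every row and column contains at most $\log^2N$ elements of $F$. Assume this holds.

Each pair $e$ now has its cost in $J_{t'}$ independently, with probability $p_e=0$ for $e\in F$ and $p_e=p/(1-p)$ otherwise. Its position within $J_{t'}$ is uniform. Let $\Lambda$ be the likelihood ratio of this law of the offers in $J_{t'}$ against their unconditional law. Let $\bar\Lambda$ be its average over all permutations of the MUs. For a uniform permutation $\sigma$ of the MUs,

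$$\mathbb E\bar\Lambda^2=\mathbb E_\sigma\prod_e\Big(1+\frac{(p_e-p)(p_{\sigma e}-p)}{p(1-p)}\Big)\le\exp(8N^2p^3)\,\mathbb E_\sigma(1-p)^{-|F\cap\sigma F|}.$$

Indeed, a factor equals $1/(1-p)$ if both pairs are in $F$, and it equals $1+p^3/(1-p)^3$ if neither is. Otherwise it lies in $[0,1]$.

Let $o_{k,l}$ count the types shared by rows $k$ and $l$ of $F$. Then $o_{k,l}\le\log^2N$ and $\sum_{k,l}o_{k,l}\le N\log^4N$. Put $\beta_{k,l}=(1-p)^{-o_{k,l}}-1\le2p\,o_{k,l}$. A uniform permutation takes $i$ prescribed values with probability at most $(3/N)^i$. Expanding the product gives

$$\mathbb E_\sigma(1-p)^{-|F\cap\sigma F|}=\mathbb E_\sigma\prod_k(1+\beta_{k,\sigma(k)})\le\exp\Big(\frac3N\sum_{k,l}\beta_{k,l}\Big)\le\exp(6p\log^4N).$$

Thus $\mathbb E(\bar\Lambda-1)^2=o(1)$. Since $\nu_{j',t'}/N$ is bounded and invariant under relabeling, the conditioning changes its mean by $o(1)$. With (11), we obtain uniformly

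$$\mathbb E[\nu_{j,t}\,\nu_{j',t'}]=N^2/4+o(N^2).\tag{13}$$

**Step 4: the first two moments.** Fix pairs $(k,j)$ and $(k',j')$ with $k\ne k'$ and $j\ne j'$. Draw a cost matrix, and replace these two entries by fresh independent uniform values $t$ and $t'$. The new matrix has the same law as the old one.

With probability $1-o(1)$, the following all hold:

- The windows $J_t$ and $J_{t'}$ are disjoint and lie in $(0,1)$.
- Neither window contains either of the two old entries.
- The old matrix has certificates pinned at $(j,t)$ and $(j',t')$ that lie in these windows.

On this event, (12) decides the stability of both pairs in the new matrix from the certificates of the old matrix. Averaging over the labels $k\ne k'$ and using (11) and (13), we find

$$\mathbb P\big((k,j)\text{ is stable}\big)=\tfrac12+o(1),\qquad\mathbb P(\text{both pairs are stable})=\tfrac14+o(1).$$

Only $O(N^3)$ choices of two pairs share a row or a column. The number of stable pairs therefore has mean $N^2/2+o(N^2)$ and variance $o(N^4)$. Chebyshev's inequality proves (iii). ∎
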